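# The Price of Not Knowing the Kernel in Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In functional linear regression, the minimax prediction rate over a reproducing kernel Hilbert space can be attained without knowing the covariance. This paper studies adaptation to the kernel, when its eigenfunctions are given and its eigenvalues are only known to lie below a polynomial envelope. If the covariance has the same eigenfunctions, adaptation costs at most a factor of order $\log n$. We show that misalignment can raise this cost beyond every power of $\log n$. There is a Gaussian functional predictor for which every procedure loses a factor $\exp(c\sqrt{\log n\log\log n})$ on some kernel, even when the covariance is known. We also show that this obstruction does not affect polynomial rates. Under Gaussian noise and bounded kurtosis, a single procedure attains $(\log n/n)^\gamma$, $0<\gamma<1$, whenever the minimax risk is $O(n^{-\gamma})$. This holds for every covariance and every solid class of slopes with polynomially decaying tails, convex or not.

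**Keywords:** Adaptive prediction, alignment, functional linear model, Hankel determinant, oracle inequality, reproducing kernel Hilbert space, zonotope.

## 1 Introduction

Predicting a scalar response from a curve is a basic task in functional data analysis. We work with the functional linear model

$$Y=\int_{\mathcal T}X(t)\beta(t)\,dt+\epsilon, \tag{1}$$

where $X$ is a centered, square integrable random function and $\epsilon\sim N(0,1)$ is independent of $X$. A prediction rule $\hat\eta$ is built from $n$ independent copies of $(X,Y)$. It is judged by the excess risk

$$\mathcal E(\hat\eta)=\mathbb E^*\big[\hat\eta(X^*)-\langle X^*,\beta\rangle\big]^2,$$

where $\mathbb E^*$ averages over a new curve $X^*$.

Much of the early theory describes $\beta$ through the eigenfunctions of the covariance $C$ of $X$ (see, e.g., Cai and Hall, 2006). Cai and Yuan (2012) removed this link. They placed $\beta$ in a reproducing kernel Hilbert space with kernel $K$ and proved that polynomial decay of the eigenvalues of $K^{1/2}CK^{1/2}$ determines the optimal rate, however $K$ and $C$ are aligned. Their procedure adapts to $C$, but it takes $K$ as given.

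Choosing a kernel means choosing a basis and a sequence of eigenvalues. A cosine or wavelet basis is often easy to defend. The eigenvalues specify how large each coefficient of the slope may be, and this is seldom known. When $C$ is diagonal in the chosen basis, there is no need to know it: thresholding comes within a factor $\log n$ of the minimax risk for all choices at once (Donoho, Liu and MacGibbon, 1990; Donoho, 1993; Donoho and Johnstone, 1994). We ask whether this principle survives misalignment, and give an answer in two parts.

First, the principle is false in general. For any basis we construct a Gaussian $X$ with the following property. For every large $n$ there is a family of kernels, diagonal in that basis, each with minimax risk at most $5/n$. Yet every rule has risk at least

$$n^{-1}\exp\big(c\sqrt{\log n\log\log n}\big)$$

on one of them. The loss is information-theoretic and occurs even when $C$ is known. It does not come from a large dictionary, since fewer than $n$ basis functions are involved.

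Second, the principle is true for polynomial rates. Suppose that $X$ has bounded kurtosis, and that the slope class is stable under shrinking of coefficients and has polynomially decaying tails. If its minimax risk is $O(n^{-\gamma})$ with $0<\gamma<1$, then a subset selection rule attains $(\log n/n)^\gamma$ without knowing the class or the covariance. No relation between the basis and $C$ is assumed.

Earlier results either restrict the covariance or use a different benchmark. The wavelet–vaguelette method (Donoho, 1995) needs an operator that is nearly diagonalized by wavelets, and the adaptive estimators of Comte and Johannes (2012) rely on a link condition. Gupta, Sivananthan and Sriperumbudur (2024) treat general source conditions for a given kernel. Juditsky and Nemirovski (2018) and Neykov (2023) allow general geometry, but the parameter set is known. Oracle inequalities for subset selection (Foster and George, 1994; Birgé and Massart, 2001) and for multiple kernel learning (Koltchinskii and Yuan, 2010) have logarithmic costs. They compare a procedure with the best sparse model, which leaves open how that model compares with the minimax risk. For ellipsoids and for convex hulls, sparse approximation bounds relevant to this comparison are given by Bach (2017) and Siegel and Xu (2022). To our knowledge, neither a lower bound beyond all powers of $\log n$ nor the comparison for all solid classes has been available.

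The paper is organized as follows. Section 2 introduces notation and states the lower bound. Section 3 presents the adaptive rule and its risk bounds. Examples are given in Section 4, and Section 5 discusses what remains open. The theorems are proved in Section 6, with auxiliary results in the Appendix.

## 2 The Price of Adaptation

### 2.1 Notation and definitions

Fix an orthonormal basis $\{\psi_j:j\ge1\}$ of $\mathcal L_2(\mathcal T)$ and write $\beta_j=\langle\beta,\psi_j\rangle$. The $\mathcal L_2$ norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. We identify a kernel with its integral operator and set $\|b\|_C^2=\mathbb E\langle X,b\rangle^2$. For a given law of $X$, the minimax risk over a class $\mathcal B$ of slopes is

$$R_n(\mathcal B)=\inf_{\tilde\eta}\sup_{\beta\in\mathcal B}\mathbb E\,\mathcal E(\tilde\eta).$$

The infimum runs over all rules, including those that depend on $\mathcal B$ and on the law of $X$.

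A class $\mathcal B$ is *solid* if $\beta\in\mathcal B$ and $|b_j|\le|\beta_j|$ for all $j$ imply $b\in\mathcal B$. For $\alpha,L>0$, define

$$\mathcal W_\alpha(L)=\Big\{\beta:\sum_j j^{2\alpha}\beta_j^2\le L^2\Big\},\qquad
\mathcal K_\alpha=\Big\{\sum_j\theta_j\,\psi_j\otimes\psi_j:0\le\theta_j\le j^{-2\alpha}\Big\}.$$

The unit ball of the space generated by $K$ is $B(K)=\{K^{1/2}u:\|u\|\le1\}$. For $K\in\mathcal K_\alpha$ it is a solid subset of $\mathcal W_\alpha(1)$. The eigenvalues $\theta_j$ need not be monotone, and the envelope ensures that only polynomially many coordinates matter. For the cosine basis and $\alpha>1/2$, every member of $\mathcal K_\alpha$ is a continuous reproducing kernel.

We use the kurtosis condition of Cai and Yuan (2012):

$$\mathbb E\langle X,b\rangle^4\le\kappa\|b\|_C^4\qquad\text{for all }b\in\mathcal L_2. \tag{2}$$

Gaussian processes satisfy it with $\kappa=3$. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $K^{1/2}CK^{1/2}$. Under (2), a projection rule gives

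$$R_n(B(K))\le s_{k+1}+(1+\kappa s_1)\frac kn\qquad\text{for all }k\ge0. \tag{3}$$

This is verified in the Appendix.

### 2.2 Lower bound

**Theorem 1** *For every orthonormal basis and every $\alpha>0$, there are a constant $c=c(\alpha)>0$ and a centered Gaussian $X$, with $\mathbb E\sum_jj^{2\alpha}\langle X,\psi_j\rangle^2\le1$, such that the following statements hold with $\Lambda_n=\exp(c\sqrt{\log n\log\log n})$.*

*(a) For every sufficiently large $n$, there is a finite family $\mathcal F_n\subset\mathcal K_\alpha$ with*

$$\max_{K\in\mathcal F_n}R_n(B(K))\le\frac5n,\qquad
\inf_{\tilde\eta}\max_{K\in\mathcal F_n}\sup_{\beta\in B(K)}\mathbb E\,\mathcal E(\tilde\eta)\ge\frac{\Lambda_n}{n}.$$

*(b) For every sequence of rules $\tilde\eta_n$, there is a single kernel $K\in\mathcal K_\alpha$, with all eigenvalues positive, such that*

$$\sup_{\beta\in B(K)}\mathbb E\,\mathcal E(\tilde\eta_n)\ge\Lambda_n\,R_n(B(K))\qquad\text{for infinitely many }n.$$

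The kernels in $\mathcal F_n$ have the same eigenfunctions and the same list of eigenvalues. They also give the same spectrum for $K^{1/2}CK^{1/2}$. The only unknown is which eigenvalue belongs to which eigenfunction.

Theorem 1 also shows that the hardest-rectangle principle of Donoho, Liu and MacGibbon (1990) fails under misalignment, even if logarithmic factors are ignored. The solid class $\bigcup_{K\in\mathcal F_n}B(K)$ has minimax risk at least $\Lambda_n/n$. Every rectangle $\{b:|b_j|\le|\beta_j|\text{ for all }j\}$ inside it has minimax risk at most $5/n$.

## 3 Adaptive Prediction

We now describe a rule that uses only the data and the basis. Let $\mathbf Y=(Y_1,\dots,Y_n)^{\mathsf T}$. For a finite set $S$ of indices, let $\Pi_S$ be the orthogonal projection of $\mathbb R^n$ onto the span of the vectors $(\langle X_i,\psi_j\rangle)_{i\le n}$, $j\in S$. Put $\ell(S)=\sum_{j\in S}\log(j+1)$ and select

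$$\hat S\in\operatorname*{argmin}_S\big\{|\mathbf Y-\Pi_S\mathbf Y|^2+16\,\ell(S)\big\}.$$

The selected columns may be nearly collinear, so their coefficients can be unsuitable for predicting from a new curve. We keep only the fitted values $\tilde{\mathbf Y}=\Pi_{\hat S}\mathbf Y$ and define

$$\hat\beta=\operatorname*{argmin}_{b\in\mathcal L_2}\Big\{\sum_{i=1}^n\big(\tilde Y_i-\langle X_i,b\rangle\big)^2+\|b\|^2\Big\},\qquad \hat\eta_n(x)=\langle x,\hat\beta\rangle. \tag{4}$$

Its natural benchmark is the ideal risk

$$I_n(\beta)=\inf\Big\{\|\beta-b\|_C^2+\frac{\ell(S)}n:\ S\text{ finite},\ b\in\operatorname{span}(\psi_j:j\in S)\Big\}.$$

The first result is a random design version of the Birgé–Massart inequality.

**Theorem 2** *Under (2), there is a constant $c$ depending only on $\kappa$ such that, for all $\beta\in\mathcal L_2$,*

$$\mathbb E\,\mathcal E(\hat\eta_n)\le c\,(1+\operatorname{tr}C)\Big\{I_n(\beta)+\frac{1+\|\beta\|^2}{n}\Big\}.$$

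The main step is to bound the ideal risk by the minimax risk. By Theorem 1, no polylogarithmic bound can hold in general in terms of $R_n(\mathcal B)$ alone. It is enough to take larger sample sizes into account, through

$$\bar R_n(\mathcal B)=\sup_{m\ge n}\sqrt{m/n}\;R_m(\mathcal B).$$

**Theorem 3** *Assume (2), and let $\mathcal B$ be a solid subset of $\mathcal W_\alpha(L)$ for some $\alpha,L>0$. Let $Q_n$ denote either $\sup_{\beta\in\mathcal B}I_n(\beta)$ or $\sup_{\beta\in\mathcal B}\mathbb E\,\mathcal E(\hat\eta_n)$, and let $n\ge3$.*

*(a) If $R_m(\mathcal B)\le Mm^{-\gamma}$ for all $m\ge1$, where $0<\gamma<1$, then*

$$Q_n\le c\,(\log n/n)^\gamma.$$

*(b) With no condition on the rate,*

$$Q_n\le c\,(\log n)^2\big\{\bar R_n(\mathcal B)+n^{-1}\big\}.$$

*Moreover, $\sqrt n\,R_n(\mathcal B)\to0$, and so $\bar R_n(\mathcal B)=R_n(\mathcal B)$ for infinitely many $n$.*

*(c) If $C$ is diagonal in $\{\psi_j\}$, then $Q_n\le c\log n\,\{R_n(\mathcal B)+n^{-1}\}$.*

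*The constants depend only on $\alpha$, $L$, $\kappa$ and an upper bound for $\operatorname{tr}C$, and in (a) also on $M$ and $\gamma$.*

Part (c) is the classical aligned result, included for comparison. Parts (a) and (b) allow any alignment.

If $\mathcal B$ contains a slope with $\|\beta\|_C>0$, a two-point argument shows that $R_n(\mathcal B)$ is at least of order $1/n$. The rule (4) is then within a factor $O(\log^2n)$ of the minimax risk for infinitely many $n$. Thus "infinitely many" in Theorem 1(b) cannot be replaced by "all large". If $\sqrt n\,R_n(\mathcal B)$ is nonincreasing up to a constant, the factor $O(\log^2n)$ holds for all $n$.

## 4 Examples

### 4.1 Kernels with unknown eigenvalues

Assume (2), and let $K\in\mathcal K_\alpha$ satisfy $s_k=O(k^{-2r})$. By (3) and Theorem 3(a), the rule (4) has risk

$$O\big((\log n/n)^{2r/(2r+1)}\big)$$

over $B(K)$. Up to the logarithm, this is the rate of Cai and Yuan (2012), obtained here without the eigenvalues of $K$.

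The logarithm cannot be removed from a bound that is uniform over such kernels. Let the scores $\langle X,\psi_j\rangle$ be independent $N(0,j^{-2})$, and let $r>1+\alpha$. Put $N=\lfloor k^{r/(1+\alpha)}\rfloor$. For each $k$-subset $S$ of $\{1,\dots,N\}$, take $\theta_j=j^2k^{-2r}$ on $S$ and $\theta_j=0$ elsewhere. These kernels belong to $\mathcal K_\alpha$ and satisfy $s_j\le j^{-2r}$.

The slopes $\beta_S=\sum_{j\in S}(\theta_j/k)^{1/2}\psi_j$ lie in the corresponding unit balls and have $\|\beta_S\|_C^2=k^{-2r}$. By the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10), at least $\exp(ck\log k)$ of them have pairwise squared distances at least $k^{-2r}/2$. Take $k$ to be a large multiple of $(n/\log n)^{1/(2r+1)}$. Fano's inequality then gives a lower bound of order $(\log n/n)^{2r/(2r+1)}$.

### 4.2 Spatially inhomogeneous slopes

Take a wavelet basis on $[0,1]^d$, ordered by resolution. Let $0<p,q\le\infty$ and $s>d(1/p-1/2)_+$. The ball of $B^s_{p,q}$, defined through wavelet coefficients, is solid and lies in some $\mathcal W_\alpha(L)$. Theorem 3 therefore applies to all these balls at once, including the nonconvex ones. Under (2), the rule (4) attains the minimax exponent on each of them, whether or not the covariance admits a wavelet–vaguelette decomposition.

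## 5 Discussions

When the kernel is known, the eigenvalues of $K^{1/2}CK^{1/2}$ describe the effect of alignment. Theorem 1 shows that they do not describe the cost of adaptation. Families of kernels with one common spectrum can be much harder to adapt to under a misaligned covariance than under any diagonal one.

The construction is finite dimensional at each stage. It therefore applies to ordinary Gaussian regression with $p$ correlated covariates. There, along a sequence of values of $p$, adapting to all coordinate ellipsoids can cost $\exp(c\sqrt{\log p\log\log p})$, in place of the $\log p$ of orthogonal designs.

We have not determined the worst-case price exactly. In particular, we do not know whether it is $n^{o(1)}$ for every covariance. Theorem 3 shows that any loss beyond $\log^2 n$ requires $\bar R_n$ to be much larger than $R_n$.

The rule (4) involves a combinatorial search, and we make no claim of computational efficiency. We have also assumed fully observed curves, no intercept, and Gaussian noise of known variance.

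## 6 Proofs

Throughout, $c$ and $c'$ are positive constants that may change from line to line. For $m$ observations, the Kullback–Leibler divergence between the laws with slopes $b$ and $b'$ is $m\|b-b'\|_C^2/2$.

We use Fano's inequality in the following form (see Tsybakov, 2009). Suppose that $J\ge2$ slopes are pairwise at least $\delta$ apart in $\|\cdot\|_C$, and that all are within $\rho$ of a common slope. Then every rule has, at one of these slopes,

$$\mathbb E\,\mathcal E(\tilde\eta)\ge\frac{\delta^2}{4}\Big(1-\frac{m\rho^2/2+\log2}{\log J}\Big). \tag{5}$$

### 6.1 Proof of Theorem 1

We need a matrix with very many column submatrices that are nearly of rank one and point in different directions.

**Lemma 1** *Let $d\ge2$, and let $q$ be a prime with $(d+1)^d\le q\le2(d+1)^d$. There is a matrix $A$ with $N=q^{3d+1}$ columns, each of norm at most one, together with at least $e^q$ pairs $(S_f,u_f)$, such that:*

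*(i) the $S_f$ are sets of column indices of equal size, and $u_f$ is a unit vector supported on $S_f$;*

*(ii) $|Au_f|=1$, and $|Au_f-Au_{f'}|\ge1$ for $f\ne f'$;*

*(iii) the matrices $A_{S_f}A_{S_f}^{\mathsf T}$ have a common spectrum, with largest eigenvalue $1$ and all others at most $2d/q$.*

**Construction of $X$.** Put $\nu=1/(8\alpha+4)$, $c_0=\sqrt{\nu/3}$ and $d_i=\lfloor c_0\sqrt{i/\log i}\rfloor$. By Bertrand's postulate, Lemma 1 applies with $d=d_i$ for all large $i$. It gives $q_i$, $N_i$ and $A_i$ with

$$\log q_i\sim\frac{c_0}{2}\sqrt{i\log i},\qquad \log N_i\sim\frac{\nu i}{2}. \tag{6}$$

Hence $q_i\le N_i\le2^{\nu i}$ for $i\ge i_0$, where $i_0$ is large.

Split the positive integers into consecutive blocks $J_i$, $i\ge i_0$, of lengths $N_i$. The largest index in $J_i$ is $M_i\le i2^{\nu i}$. Label the columns of $A_i$ as $a_j$, $j\in J_i$. With independent standard Gaussian vectors $G_i$, define

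$$\delta_i^2=\frac{q_i2^{-i}}{4d_i},\qquad \langle X,\psi_j\rangle=\delta_iM_i^\alpha\,G_i^{\mathsf T}a_j\quad(j\in J_i).$$

Then

$$\sum_{j\in J_i}j^{2\alpha}\,\mathbb E\langle X,\psi_j\rangle^2\le M_i^{4\alpha}N_iq_i2^{-i}\le i^{4\alpha}2^{-i/2}.$$

For $i_0$ large enough, these terms sum to at most one. So $X$ is a Gaussian element of $\mathcal L_2$ with the stated smoothness, and $\operatorname{tr}C\le1$. In particular, $s_1\le1$ for every $K\in\mathcal K_\alpha$.

**Part (a).** Let $2^i\le n<2^{i+1}$. Regard the sets $S_f$ as subsets of $J_i$ and define

$$K_{i,f}=M_i^{-2\alpha}\sum_{j\in S_f}\psi_j\otimes\psi_j,\qquad
\beta_{i,f}=M_i^{-\alpha}\sum_{j\in S_f}u_f(j)\,\psi_j.$$

Then $K_{i,f}\in\mathcal K_\alpha$ and $\beta_{i,f}\in B(K_{i,f})$. Let $\mathcal F_n$ consist of these kernels.

The nonzero eigenvalues of $K_{i,f}^{1/2}CK_{i,f}^{1/2}$ are $\delta_i^2$ times those in Lemma 1(iii). Thus

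$$s_1=\delta_i^2,\qquad s_2\le\frac{2d_i\delta_i^2}{q_i}=2^{-i-1}\le\frac1n. \tag{7}$$

Inequality (3), with $k=1$ and $\kappa=3$, gives $R_n(B(K_{i,f}))\le5/n$.

By Lemma 1(ii), the slopes $\beta_{i,f}$ have $\|\cdot\|_C$ norm $\delta_i$ and are pairwise at least $\delta_i$ apart. There are at least $e^{q_i}$ of them, and $n\delta_i^2/2\le q_i/4$. By (5), every rule has risk at least

$$\frac{\delta_i^2}{8}\ge\frac{q_i}{32\,d_i\,n} \tag{8}$$

at one of these slopes. Part (a) now follows from (6).

**Part (b).** Since $\delta_i\to0$, we can choose $i_1<i_2<\cdots$ such that, with $n_p=2^{i_p}$,

$$M_{i_p}\le i_{p+1}\qquad\text{and}\qquad\delta_i^2\le1/n_p\ \text{ for all }i\ge i_{p+1}.$$

For each $p$, choose $f_p$ so that the risk of $\tilde\eta_{n_p}$ at $\beta_{i_p,f_p}$ is at least the bound in (8). Let $K_0=\sum_pK_{i_p,f_p}$. Let $K_1$ have eigenvalue $e^{-j}j^{-2\alpha}$ at each $\psi_j$ not used by $K_0$, and eigenvalue zero at the others. Then $K=K_0+K_1$ belongs to $\mathcal K_\alpha$ and has positive eigenvalues. Its unit ball contains every $\beta_{i_p,f_p}$.

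The operator $K_0^{1/2}CK_0^{1/2}$ is block diagonal, and we count its eigenvalues above $1/n_p$. The blocks before the $p$th have total rank at most $i_p$. By (7), the $p$th block contributes at most one such eigenvalue, and later blocks contribute none.

Since $\operatorname{tr}C\le1$, the operator $C^{1/2}K_1C^{1/2}$ has at most $i_p$ eigenvalues above $1/n_p$. Weyl's inequality, applied to $C^{1/2}(K_0+K_1)C^{1/2}$, gives $s_{2i_p+2}\le2/n_p$. By (3),

$$R_{n_p}(B(K))\le(8i_p+6)/n_p.$$

The ratio in (b) is therefore at least $q_{i_p}/\{32d_{i_p}(8i_p+6)\}$. By (6), this exceeds $\Lambda_{n_p}$ for all large $p$, provided that $c(\alpha)$ is small enough. ∎

### 6.2 Proof of Theorem 2

Write $\mathbf Xb=(\langle X_i,b\rangle)_{i\le n}$ and $\|b\|_n^2=|\mathbf Xb|^2/n$.

We use the following result (Birgé and Massart, 2001; Massart, 2007, Theorem 4.2). Observe $\mathbf Y\sim N(\mu,I_n)$. Let $V_S$ be countably many linear subspaces, with weights $x_S\ge0$ such that $\sum_Se^{-x_S}\le2$. Suppose that

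$$\operatorname{pen}(S)\ge\tfrac43\big(\sqrt{\dim V_S}+\sqrt{2x_S}\big)^2.$$

Then the penalized least squares fit has mean squared error at most $c\inf_S\{\operatorname{dist}(\mu,V_S)^2+\operatorname{pen}(S)+1\}$.

Take $x_S=2\ell(S)$, so that $x_S\ge|S|$. Then $\sum_Se^{-x_S}=\prod_j\{1+(j+1)^{-2}\}\le2$, and the penalty $16\ell(S)$ is large enough. Conditionally on the design, for any fixed $S$ and any $b\in\operatorname{span}(\psi_j:j\in S)$,

$$\mathbb E\big[|\tilde{\mathbf Y}-\mathbf X\beta|^2\,\big|\,X_1,\dots,X_n\big]\le c\big\{n\|\beta-b\|_n^2+\ell(S)+1\big\}. \tag{9}$$

By (4), the pair $(\mathbf X\hat\beta,\hat\beta)$ is the orthogonal projection of $(\tilde{\mathbf Y},0)$ onto the graph of $\mathbf X$ in $\mathbb R^n\oplus\mathcal L_2$. This graph contains $(\mathbf X\beta,\beta)$. Hence

$$n\|\hat\beta-\beta\|_n^2+\|\hat\beta-\beta\|^2\le|\tilde{\mathbf Y}-\mathbf X\beta|^2+\|\beta\|^2. \tag{10}$$

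The next lemma converts this into a bound on the prediction error.

**Lemma 2** *Under (2), there is a function $U\ge0$ of the design, with $(\mathbb EU^2)^{1/2}\le c(\kappa)(1+\operatorname{tr}C)$, such that*

$$\|v\|_C^2\le U\big(\|v\|_n^2+\|v\|^2/n\big)\qquad\text{for all }v\in\mathcal L_2.$$

Together with (9) and (10), Lemma 2 gives

$$\mathbb E\,\mathcal E(\hat\eta_n)\le c\,\mathbb E\Big[U\Big\{\|\beta-b\|_n^2+\frac{\ell(S)+1+\|\beta\|^2}{n}\Big\}\Big].$$

By (2) and Jensen's inequality, $\mathbb E\|\beta-b\|_n^4\le\kappa\|\beta-b\|_C^4$. Apply the Cauchy–Schwarz inequality and take the infimum over $S$ and $b$. ∎

### 6.3 Proof of Theorem 3

By Theorem 2, it suffices to bound $I_n(\beta)$ uniformly over $\beta\in\mathcal B$. The idea is that a small minimax risk limits the entropy of the rectangle generated by $\beta$, and small entropy forces a sparse approximation of $\beta$.

Fix $\beta\in\mathcal B$. Put $N=\lceil n^{1/(2\alpha)}\rceil$, and let $D\ge1$ be an upper bound for $L\sqrt{\operatorname{tr}C}$. Dropping the coefficients beyond $N$ changes $\beta$ by at most $D/\sqrt n$ in $\|\cdot\|_C$. Consider the random variables

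$$v_j=\beta_j\langle X,\psi_j\rangle,\qquad j\le N.$$

With the norm $|z|=(\mathbb Ez^2)^{1/2}$, they span a Euclidean space of dimension at most $N$. Write $V_S=\operatorname{span}(v_j:j\in S)$, and define the zonotope

$$Z=\Big\{\sum_{j\le N}t_jv_j:|t_j|\le1\Big\}.$$

Every point of $Z$ has norm at most $D$. Since $\mathcal B$ is solid, every point of $Z$ is the regression function of a slope in $\mathcal B$. For $k\ge1$ and $S\subset\{1,\dots,N\}$ with $|S|\le2k$,

$$I_n(\beta)\le2\operatorname{dist}\Big(\sum_{j\le N}v_j,V_S\Big)^2+\frac{ck\log n}{n}. \tag{11}$$

Let $H(\varepsilon)$ be the logarithm of the least number of closed $\varepsilon$-balls, centered in $Z$, that cover $Z$. For a standard Gaussian vector $g$, let

$$w(\varepsilon)=\mathbb E\sup\{\langle g,z\rangle:z\in Z,\ |z|\le\varepsilon\}.$$

The following lemma holds for arbitrary vectors $v_1,\dots,v_N$.

**Lemma 3** *Let $k\ge1$.*

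*(i) For every $S_0$, there is a set $S\supset S_0$ with $|S|\le|S_0|+k$ and*

$$\operatorname{dist}\Big(\sum_jv_j,V_S\Big)\le k^{-1/2}\sum_j\operatorname{dist}(v_j,V_{S_0}).$$

*(ii) If $H(\varepsilon)\le k$, there is a set $S$ with $|S|\le2k$ and*

$$\operatorname{dist}\Big(\sum_jv_j,V_S\Big)\le c\big\{\varepsilon+k^{-1/2}w(\varepsilon)\big\},$$

*where $c$ is an absolute constant.*

**A preliminary rate.** By the Cauchy–Schwarz inequality, $\sum_{k<j\le N}|v_j|\le Dk^{-\alpha}$. Apply Lemma 3(i) with $S_0=\{1,\dots,\min(k,N)\}$, and optimize (11) over $k$. This gives

$$I_n(\beta)\le c\,(\log n/n)^{(2\alpha+1)/(2\alpha+2)}. \tag{12}$$

The exponent exceeds $1/2$, so (a) holds for $\gamma\le1/2$. By Theorem 2, (12) also implies $\sqrt n\,R_n(\mathcal B)\to0$. A nonnegative sequence tending to zero equals the supremum of its own tail infinitely often. This proves the last assertion of (b), and shows that $\bar R_n(\mathcal B)$ is finite.

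**Entropy bounds.** We use the local entropy argument of Yang and Barron (1999). Let $h(t)$ be the logarithm of the largest number of points of $Z$ that are pairwise more than $t$ apart and lie within $2t$ of some point of $Z$. Since $Z$ is convex, contracting toward that point shows that $h$ is nonincreasing.

Taking a maximal separated set in each ball of a cover gives

$$H(t)\le H(2t)+h(t),\qquad H(t)=0\ \text{ for }t\ge D. \tag{13}$$

From (5), with $\delta=t$ and $\rho=2t$,

$$R_m(\mathcal B)\le t^2/8\quad\Longrightarrow\quad h(t)\le4mt^2+2. \tag{14}$$

Finally, Dudley's chaining bound (see Vershynin, 2018), stopped at scale $\delta$ in a space of dimension at most $N$, gives

$$w(\varepsilon)\le c\Big\{\delta\sqrt N+\int_\delta^\varepsilon\sqrt{H(t)}\,dt\Big\},\qquad0\le\delta\le\varepsilon. \tag{15}$$

**Part (a) for $\gamma>1/2$.** Put $p=2/\gamma-2$, which lies in $(0,2)$. Taking $m=\lceil(8M/t^2)^{1/\gamma}\rceil$ in (14) gives $h(t)\le ct^{-p}$ for $t\le D$. By (13), $H(t)\le c't^{-p}$ for all $t>0$.

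For $k\ge1$, set $\varepsilon=(c'/k)^{1/p}$. Then $H(\varepsilon)\le k$, and (15) with $\delta=0$ gives $w(\varepsilon)\le c\varepsilon\sqrt k$. Lemma 3(ii) and (11) yield

$$I_n(\beta)\le c\big\{k^{-\gamma/(1-\gamma)}+k\log n/n\big\}.$$

Take $k=\lceil(n/\log n)^{1-\gamma}\rceil$.

**Part (b).** Put $\varepsilon^2=8\{\bar R_n(\mathcal B)+1/n\}$ and $u=n\varepsilon^2$, so that $u\ge8$. For $t\le\varepsilon$, take $m=\lceil n(\varepsilon/t)^4\rceil$. Then

$$R_m(\mathcal B)\le\bar R_n(\mathcal B)\,(t/\varepsilon)^2\le t^2/8,$$

and (14) gives $h(t)\le9u\varepsilon^2/t^2$. By monotonicity, $h(t)\le9u$ for $t\ge\varepsilon$. There are $O(\log n)$ dyadic scales between $\varepsilon$ and $D$, so (13) gives

$$H(t)\le cu\{\log n+\varepsilon^2/t^2\}.$$

Thus $H(\varepsilon)\le k$ for $k=\lceil c'u\log n\rceil$. Using (15) with $\delta=\varepsilon/\sqrt N$ gives $w(\varepsilon)\le c\varepsilon\sqrt u\log n$. By Lemma 3(ii) and (11),

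$$I_n(\beta)\le c\big\{\varepsilon^2\log n+u(\log n)^2/n\big\}\le c\,\varepsilon^2(\log n)^2.$$

**Part (c).** The $v_j$ are now orthogonal. Keeping the indices with $|v_j|^2>1/n$ gives

$$I_n(\beta)\le c\log n\sum_{j\le N}\min(|v_j|^2,1/n)+c/n.$$

The set $Z$ contains the hypercube with vertices $\sum_j\pm t_jv_j$, where $0\le t_j\le1$ and $t_j|v_j|=\min(|v_j|,n^{-1/2})$. Adjacent vertices have Kullback–Leibler divergence at most $2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives

$$R_n(\mathcal B)\ge c\sum_{j\le N}\min(|v_j|^2,1/n).$$

Combining the two bounds proves (c). ∎

## Appendix – Auxiliary Results

### Proof of (3)

Let $\varphi_j$ be orthonormal eigenfunctions of $K^{1/2}CK^{1/2}$ with eigenvalues $s_j>0$. The variables $\zeta_j=s_j^{-1/2}\langle X,K^{1/2}\varphi_j\rangle$ are orthonormal. For $\beta=K^{1/2}u$ with $\|u\|\le1$,

$$\langle X,\beta\rangle=\sum_j\sqrt{s_j}\,\langle u,\varphi_j\rangle\,\zeta_j.$$

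Estimate the coefficients with $j\le k$ by the sample means of $Y\zeta_j$, and set the others to zero. These sample means are unbiased. By (2), each has variance at most $\mathbb E(Y^2\zeta_j^2)/n\le(1+\kappa s_1)/n$. The omitted terms contribute at most $s_{k+1}$. ∎

### Proof of Lemma 1

Encoding a polynomial by its restrictions to lines is an idea from low degree testing (Rubinfeld and Sudan, 1996). Polynomials of high degree whose restrictions have low degree underlie lifted codes (Guo, Kopparty and Sudan, 2013), and related spaces appear in work on high-dimensional expanders. We obtain such polynomials from Hankel minors. That minors are affine in rank-one directions is classical (see Ball, 1977), and the leading monomials of products of Hankel minors were studied by Conca (1998).

**Step 1: a large space of polynomials.** Let $l=2d-1$ and work over the field $\mathbb F_q$. For $x=(x_0,\dots,x_{2d-2})$, form the Hankel matrix $(x_{i+j})_{0\le i,j<d}$. For $I\subset\{0,\dots,d-1\}$, let $\Delta_I(x)$ be its principal minor on $I$, with $\Delta_\emptyset=1$.

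The Hankel matrix of $\omega(t)=(1,t,\dots,t^{2d-2})$ has rank one. Therefore $s\mapsto\Delta_I(x+s\omega(t))$ has degree at most one. For $\mathbf m=(m_0,\dots,m_{d-1})\in\{0,\dots,d\}^d$, put

$$F_{\mathbf m}=\prod_{p=1}^d\Delta_{\{i:\,m_i\ge p\}},$$

and let $\mathcal P$ be the $\mathbb F_q$-span of these polynomials. Every $f\in\mathcal P$ has total degree at most $d^2$. Each restriction $s\mapsto f(x+s\omega(t))$ has degree at most $d$.

Give the variable $x_j$ the weight $j^2$. For a permutation $\pi$ of $I$,

$$\sum_{i\in I}(i+\pi(i))^2=\sum_{i\in I}(2i)^2-\sum_{i\in I}(i-\pi(i))^2.$$

Hence $\Delta_I$ equals $\prod_{i\in I}x_{2i}$ plus terms of strictly smaller weight. It follows that $F_{\mathbf m}$ equals $\prod_ix_{2i}^{m_i}$ plus terms of strictly smaller weight.

These leading monomials are distinct. In a nontrivial linear combination of the $F_{\mathbf m}$, a leading monomial of largest weight therefore cannot cancel. So $\dim\mathcal P=(d+1)^d\ge q/2$. Since $q\ge9$, we obtain $|\mathcal P|\ge q^{q/2}\ge e^q$.

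Also $q\ge2d^2$. By the Schwartz–Zippel bound, two distinct members of $\mathcal P$ agree on at most a fraction $d^2/q\le1/2$ of $\mathbb F_q^l$.

**Step 2: the matrix.** Index the rows of $A$ by pairs $(y,z)\in\mathbb F_q^l\times\mathbb F_q$, and let $e_{y,z}$ be the corresponding real unit vectors. Index the columns by triples $(x,t,g)$, where $x\in\mathbb F_q^l$, $t\in\mathbb F_q$, and $g$ is a univariate polynomial over $\mathbb F_q$ of degree at most $d$. There are $q^{l+d+2}=q^{3d+1}$ such triples. Define

$$a_{x,t,g}=q^{-3/2}\sum_{s\in\mathbb F_q}e_{x+s\omega(t),\,g(s)}.$$

Each column has norm $1/q$. For $f\in\mathcal P$, let $S_f$ consist of the triples with $g(s)=f(x+s\omega(t))$. Then $|S_f|=q^{l+1}$. Let $u_f=|S_f|^{-1/2}\mathbf 1_{S_f}$. This proves (i).

For each $(y,t,s)$, exactly one $x$ satisfies $x+s\omega(t)=y$. Consequently,

$$Au_f=q^{-l/2}\sum_{y\in\mathbb F_q^l}e_{y,f(y)}.$$

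These are unit vectors. By Step 1, their pairwise inner products are at most $1/2$. This proves (ii).

**Step 3: the spectrum.** The columns in $S_f$ lie in the span of the vectors $e_{y,f(y)}$, which we identify with the space of functions on $\mathbb F_q^l$. Let $P_t$ be the operator that averages a function along lines with direction $\omega(t)$. Each such line $\mathsf L$ arises from $q$ choices of $x$. The columns with a given $t$ therefore contribute

$$q^{-2}\sum_{\mathsf L}\mathbf 1_{\mathsf L}\mathbf 1_{\mathsf L}^{\mathsf T}=q^{-1}P_t$$

to $A_{S_f}A_{S_f}^{\mathsf T}$. Thus, on this space,

$$A_{S_f}A_{S_f}^{\mathsf T}=\frac1q\sum_{t\in\mathbb F_q}P_t,$$

which does not depend on $f$.

The additive characters of $\mathbb F_q^l$ diagonalize this operator. The eigenvalue at frequency $\xi$ is the fraction of $t\in\mathbb F_q$ with $\sum_j\xi_jt^j=0$. It equals one for $\xi=0$. For $\xi\ne0$ it is at most $(2d-2)/q$, because a nonzero polynomial of degree at most $2d-2$ has at most that many roots. This proves (iii). ∎

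### Proof of Lemma 2

By Hölder's inequality and (2), $\|v\|_C\le\sqrt\kappa\,\mathbb E|\langle X,v\rangle|$. Define

$$\Delta=\sup_{\|v\|\le1}\Big|\frac1n\sum_{i=1}^n|\langle X_i,v\rangle|-\mathbb E|\langle X,v\rangle|\Big|.$$

Then, for every $v$,

$$\|v\|_C^2\le\kappa\big(\|v\|_n+\Delta\|v\|\big)^2\le\kappa(1+n\Delta^2)\big(\|v\|_n^2+\|v\|^2/n\big).$$

Let $\varsigma_i$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$\mathbb E\Delta^4\le4^4\,\mathbb E\Big\|\frac1n\sum_i\varsigma_iX_i\Big\|^4\le\frac{3\cdot4^4\,\mathbb E\|X\|^4}{n^2}.$$

Expanding $\|X\|^2$ in the basis and using (2) gives $\mathbb E\|X\|^4\le\kappa(\operatorname{tr}C)^2$. Take $U=\kappa(1+n\Delta^2)$. ∎

### Proof of Lemma 3

Part (i) is Maurey's sampling argument (Pisier, 1981). Let $y_j$ be the component of $v_j$ orthogonal to $V_{S_0}$, and let $a=\sum_j|y_j|$. We may assume $a>0$. Draw $k$ independent indices with probabilities $|y_j|/a$. The average of the corresponding vectors $ay_j/|y_j|$ has mean $\sum_jy_j$ and mean squared error at most $a^2/k$. Choose a realization whose squared error is at most $a^2/k$, and add its indices to $S_0$.

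For part (ii), put

$$a=\min_{|S_0|\le k}\sum_j\operatorname{dist}(v_j,V_{S_0}).$$

By (i), it suffices to show that $a\le c\{w(\varepsilon)+\varepsilon\sqrt k\}$. We may assume $a>0$. We bound the volume of a Gaussian image of $Z$ from both sides. The recursion below is a first-power version of the volume sampling identity (Deshpande et al., 2006; Guruswami and Sinop, 2012). Related comparisons between intrinsic volumes and entropy appear in Mourtada (2023).

Let $\operatorname{vol}(S)$ be the $|S|$-dimensional volume of the parallelepiped spanned by $(v_j)_{j\in S}$. Put $E_i=\sum_{|S|=i}\operatorname{vol}(S)$, with $E_0=1$. For $i<k$,

$$(i+1)E_{i+1}=\sum_{|S|=i}\operatorname{vol}(S)\sum_j\operatorname{dist}(v_j,V_S)\ge aE_i.$$

Hence $E_k\ge a^k/k!$.

Let $\Gamma$ be a matrix of independent standard Gaussian entries that maps the span of the $v_j$ into $\mathbb R^k$. The volume formula for zonotopes (Schneider, 2014) states that

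$$\operatorname{vol}_k(\Gamma Z)=2^k\sum_{|S|=k}\big|\det(\Gamma v_j:j\in S)\big|.$$

Each absolute determinant is distributed as $\operatorname{vol}(S)$ times a product of independent chi variables with $1,\dots,k$ degrees of freedom. Since $\mathbb E\chi_i\ge\sqrt{2i/\pi}$,

$$\mathbb E\operatorname{vol}_k(\Gamma Z)\ge2^k\,\frac{a^k}{k!}\Big(\frac2\pi\Big)^{k/2}\sqrt{k!}\ \ge\ \Big(\frac a{\sqrt k}\Big)^k. \tag{16}$$

For the upper bound, let $Z_\varepsilon=\{z\in Z:|z|\le\varepsilon\}$ and $\rho=\sup_{z\in Z_\varepsilon}|\Gamma z|$. Since $Z-Z=2Z$ and $H(\varepsilon)\le k$, at most $e^k$ translates of $2Z_\varepsilon$ cover $Z$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Therefore

$$\operatorname{vol}_k(\Gamma Z)\le\big(c\rho/\sqrt k\big)^k. \tag{17}$$

Chevet's inequality (see Vershynin, 2018) gives $\mathbb E\rho\le c\{w(\varepsilon)+\varepsilon\sqrt k\}$. The map $\Gamma\mapsto\rho$ is $\varepsilon$-Lipschitz in the Frobenius norm, so Gaussian concentration gives

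$$(\mathbb E\rho^k)^{1/k}\le\mathbb E\rho+c\varepsilon\sqrt k.$$

Comparing (16) with the expectation of (17) yields $a\le c\{w(\varepsilon)+\varepsilon\sqrt k\}$. ∎
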